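# The Audit Complexity of Learning from Pooled Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that maximizes numerical utility from binary comparisons needs numerical audits when the comparison link is unknown. Under a fixed cap on comparisons per round, square-root regret is known to require $\Omega(T)$ audits, even for a one-parameter link family. We determine the minimax regret when $N$ comparisons may be distributed freely over the $T$ rounds and $B$ rounds may be audited. For every smooth class of inverse links that forms a ball in a reproducing kernel Hilbert space, the regret is $\sqrt T+(1+\Lambda)T/\sqrt N$, where $\Lambda$ is an explicit extrapolation factor of the class. The bounds match up to constant factors in the regret and in $B$, with no logarithmic loss. With one comparison per round on average, square-root regret is attainable exactly when $B$ is at least a constant multiple of an information gain. The number of audits needed is $\Theta(\log T)$ for finite-dimensional classes, including the families behind the linear lower bound. It is $\Theta(\log^2T)$ for an analytic class and $\Theta(T^{1/(2s+1)})$ for Sobolev classes of order $s>3/2$. Once this many audits are available, a cap of $m$ comparisons per round costs $\Theta(T/\sqrt{mB})$.

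## 1 Introduction

Repeated verdicts from a judge reveal how often it prefers one answer to another. They do not reveal how many rubric points that preference is worth. The conversion is the judge's calibration, and the learner has to buy it with numerical scores.

*The Price of Calibration in Learning from Comparisons* (Anonymous, 2026; henceforth PoC) shows that this purchase can be as expensive as possible. It allows three comparisons per round and leaves one link parameter unknown in a fixed interval. The minimax regret with $B$ audits is then of order $T/\sqrt B$, which is also attainable by ignoring the judge. Square-root regret therefore requires auditing a constant fraction of all rounds. PoC leaves growing caps and random session lengths open.

We keep its protocol and its adversarial utilities, and replace the per-round cap by a total budget of $N$ comparisons. How many audits then make an uncalibrated judge as useful as numerical feedback?

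Theorem 3.1 answers this for every regular kernel class of inverse links. The minimax regret has order

$$\sqrt T+\frac{T}{\sqrt N}\Big(1+\Lambda_{\Theta(B)}(N)\Big).$$

A known link has $\Lambda=0$, so the price of calibration is a multiplicative factor on the comparison term. This factor is bounded exactly when an information gain of the class is $O(B)$. For PoC's own families, the audit requirement falls from $\Theta(T)$ to $\Theta(\log T)$, using a third as many comparisons as its three-label protocol permits.

The upper bound cannot use an initial calibration phase, because the environment decides which gaps appear and when. Nor can the learner afford to locate every gap accurately enough to see whether it is new. It runs cheap randomized tests at all resolutions, and audits with probability proportional to the extrapolation risk they detect. The lower bound presents a sequence of hard-to-extrapolate gaps and balances each against the learner's posterior mean. Every action then has zero expected payoff, while the prediction errors accumulate for the hindsight comparator.

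Random session lengths are known to help when the link is given (Chayti et al., 2026; Aiyer & Shao, 2026). Selective sampling decides which labels to buy when covariates are observed exactly (Cesa-Bianchi et al., 2009; Chen et al., 2020). Here the link is unknown and the covariate must itself be purchased. Section 6 discusses these connections.

## 2 Problem setup

**Actions and regret.** We use PoC's game with a fixed number $K\ge2$ of actions. In round $t$ the learner announces a distribution $q_t$. The environment then chooses $u_t\in[-1,1]^K$, possibly at random, knowing $q_t$ and all earlier actions, queries and observations. Two proposals $I_t,J_t$ are drawn independently from $q_t$. The regret is

$$R_T=\max_i\sum_{t=1}^Tu_t(i)-\frac12\sum_{t=1}^T[u_t(I_t)+u_t(J_t)].$$

**Comparisons and audits.** Let $x_t=[u_t(I_t)-u_t(J_t)]/2$. The learner may request any number of labels of the current pair, stopping adaptively. Labels are conditionally independent signs with mean $v_t$, where $x_t=g(v_t)$. The inverse link $g$ is unknown and fixed for the run. After its labels, the learner may audit the round and see $u_t(I_t)$ and $u_t(J_t)$ exactly. Earlier rounds cannot be revisited.

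**Kernel classes.** Fix $0<b<1$. Let $\mathcal H$ be a Hilbert space of functions on $[-b,b]$ with feature map $\phi$, so that $f(v)=\langle f,\phi(v)\rangle$. The learner knows that $g$ belongs to

$$\mathcal G=\{g_0+f:\ \|f\|\le1\}.$$

We call $\mathcal G$ *regular* if, for some $L\ge1$ and $0<\kappa\le1$, every member satisfies

- **(S)** $|g|\le L$, $|g'|\le L$, and $|g'(v)-g'(v')|\le L|v-v'|^\kappa$;
- **(M)** $g$ is odd, $g(b)=1$, and $g'\ge1/L$.

The endpoint condition fixes the numerical scale, as in PoC's Proposition J.2. Applying (S) to $g_0\pm f$ shows that $\|\phi\|\le L$ and that $\phi$ is $L$-Lipschitz.

**Minimax values.** Let $V_T(N,B)$ be the minimax value of $\mathbb ER_T$ over $\mathcal G$ for learners that use at most $N$ labels and $B$ audits on every path. Let $\overline V_T(N,B)\le V_T(N,B)$ be the value when both budgets need only hold in expectation, in every environment. We assume $1\le B\le\min\{N,T\}$. Unless stated otherwise, $c,C>0$ denote constants depending only on $K,b,L,\kappa$.

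## 3 Comparison–audit trade-off

### 3.1 The minimax rate

For $\alpha>0$ and a finite list $Z$ of points in $[-b,b]$, put $A_Z=\alpha\,\mathrm{Id}+\sum_{z\in Z}\phi(z)\otimes\phi(z)$. The *leverage* of $v$ is

$$\sigma(v\mid Z)=\|A_Z^{-1/2}\phi(v)\|=\sup\Big\{f(v):\ \alpha\|f\|^2+\sum_{z\in Z}f(z)^2\le1\Big\}.$$

It measures how much errors on $Z$ can be amplified at $v$, and it does not increase when points are added to $Z$. With $\alpha=k^2/N$, define the *extrapolation factor* and the *information gain* by

$$\Lambda_k(N)=\max_{v_1,\dots,v_k}\ \min_{j\le k}\ \sigma(v_j\mid v_1,\dots,v_{j-1}),$$

$$\gamma_k(N)=\max_{v_1,\dots,v_k}\ \log\det\Big(\mathrm{Id}+\alpha^{-1}\big[\langle\phi(v_i),\phi(v_j)\rangle\big]_{i,j\le k}\Big).$$

The factor $\Lambda_k(N)$ is nonincreasing in $k$ and nondecreasing in $N$.

**Theorem 3.1 (The price of calibration under a total budget).** *Let $\mathcal G$ be regular, and write*

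$$\Phi_k=\sqrt T+\frac T{\sqrt N}\big(1+\Lambda_k(N)\big).$$

*Then*

$$c\,\Phi_{20B}\le\overline V_T(N,B)\le C\,\Phi_{\lceil B/2\rceil},\qquad V_T(N,B)\le C\,\Phi_{\lceil B/2\rceil}+8Te^{-B/4}.$$

*The upper bounds use only (S), and their learner requests at most $N/B$ labels in any round.*

The constants do not otherwise depend on the class. When $B\ge2\log T$, the exponential term is absorbed, so pathwise and expected budgets obey the same bounds. Section 4 proves the lower bound and Section 5 the upper bounds.

**Corollary 3.2 (When audits suffice).** *For every regular class,*

$$c\Big(\sqrt T+\frac T{\sqrt N}e^{c\gamma_B(N)/B}\Big)\le\overline V_T(N,B)\le C\Big(\sqrt T+\frac T{\sqrt N}e^{C\gamma_B(N)/B}\Big).$$

*In particular, for $N=\Theta(T)$, we have $\overline V_T(N,B)=O(\sqrt T)$ if and only if $\gamma_B(N)=O(B)$.*

### 3.2 Audit complexity of three classes

A class has *audit complexity* $B^*(T)$ if two statements hold for $N=\Theta(T)$. Some $B=O(B^*)$ gives $V_T(N,B)=O(\sqrt T)$, and every $B=o(B^*)$ gives $\overline V_T(N,B)/\sqrt T\to\infty$.

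Our first example is any regular class with $1\le\dim\mathcal H<\infty$. PoC's cubic and quintic families are line segments of inverse links, so they are one-dimensional instances.

For the other two examples, take $b=1/2$ and $g_0(v)=2v$, and let $\mathcal H$ consist of odd functions vanishing at $1/2$. The *analytic class* uses the norm $r^{-1}(\sum_ic_i^2)^{1/2}$ for $f(v)=\sum_ic_iv^i$. The *Sobolev class* of order $s>3/2$ uses the norm $r^{-1}\|f\|_{H^s}$. Both are regular for a sufficiently small fixed $r>0$. In the next two theorems, constants may depend on the class.

**Theorem 3.3 (Audit complexities).**

1. *A finite-dimensional class has audit complexity $\log T$. Moreover, $cT^{1/2+c/B}\le\overline V_T(T,B)\le CT^{1/2+C/B}$.*
2. *The analytic class has audit complexity $\log^2T$.*
3. *The Sobolev class has audit complexity $T^{1/(2s+1)}$. For all budgets, both minimax values are*
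$$\Theta\Big(\sqrt T+\frac T{\sqrt N}+\frac T{B^{s+1/2}}\Big).$$

**Theorem 3.4 (Growing caps).** *Suppose that each round also permits at most $m\ge1$ labels, where $m$ may depend on $T$. For each class in Theorem 3.3 and $B\ge CB^*(T)$, both minimax values are*

$$\Theta\Big(\sqrt T+\frac T{\sqrt{\min\{N,mB\}}}\Big).$$

*For the Sobolev class, adding $T/B^{s+1/2}$ gives the rate for every $B$.*

Appendix B derives these three consequences.

**Interpreting the rate.** In these examples, square-root regret has three separate requirements:

$$N=\Omega(T),\qquad mB=\Omega(T),\qquad B=\Omega(B^*).$$

PoC's linear audit cost is the second requirement at constant $m$. It arises because a short session locates the audited value only coarsely on the comparison scale. Only the third requirement grows with the richness of the link class.

## 4 Lower bound: unpredictable gaps

All environments in this section use $u_t=(X_t,-X_t,\dots,-X_t)$. Give action 1 the sign $+1$ and the other actions the sign $-1$. If $\beta_t\in[-1,1]$ is the average sign of the two proposals, then

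$$R_T=\Big|\sum_tX_t\Big|-\sum_t\beta_tX_t.\tag{4.1}$$

### 4.1 Two bounds that hold for a known link

Independent fair signs $X_t$ give $\mathbb ER_T\ge\sqrt{T/2}$, by Khintchine's inequality.

We also use the two-point argument from PoC's Proposition I.1. Suppose the $X_t$ are i.i.d. with mean $\mu>0$ in one environment and mean $-\mu$ in another. Suppose the observed histories have KL divergence at most $1/8$. Pinsker's inequality gives $|\mathbb E_+\beta_t-\mathbb E_-\beta_t|\le1/2$, so (4.1) yields

$$\tfrac12(\mathbb E_+R_T+\mathbb E_-R_T)\ge3\mu T/4.\tag{4.2}$$

Apply this to $X_t\in\{-1,1\}$ with $\mu=1/(8\sqrt N)$ and a fixed link. Reveal $X_t$ as soon as the learner makes any request in round $t$. At most $2N$ rounds are revealed in expectation, and each contributes divergence at most $4\mu^2$. Hence $\overline V_T\ge cT/\sqrt N$.

### 4.2 Hidden values and balancing rounds

Put $k=20B$, $\alpha=k^2/N$ and $\Lambda=\Lambda_k(N)$. It remains to prove $\overline V_T\ge cT\Lambda/\sqrt N$, and we may assume $\Lambda\ge1$. Let $v_1,\dots,v_k$ attain the maximum defining $\Lambda$, and set $w=\Lambda\sqrt\alpha$.

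Leverage is at most $\|\phi\|/\sqrt\alpha$, and all members of $\mathcal G$ take values in $[-1,1]$. Therefore

$$\|\phi(v_j)\|\ge w,\qquad |g_0(v_j)|+\|\phi(v_j)\|\le1.\tag{4.3}$$

In particular $T\Lambda/\sqrt N=Tw/k\le T/k$. The square-root bound covers $k>T$, so assume $k\le T$.

**A Gaussian reference.** Let $\varepsilon\le1/6$ be a small constant, chosen below. Let $f$ be $\varepsilon/\sqrt k$ times a standard Gaussian vector in the span of the $\phi(v_j)$. With independent standard normal variables $\xi_j$, define

$$\nu=\varepsilon\sqrt{k/N},\qquad Y_j=g_0(v_j)+f(v_j)+\nu\xi_j.$$

Given $Y_1,\dots,Y_{j-1}$, the covariance of $f$ on this span is $\nu^2A_Z^{-1}$, where $Z=(v_1,\dots,v_{j-1})$. Thus $Y_j$ is conditionally Gaussian with standard deviation at least $\tau:=\nu\Lambda$.

**The environment.** Condition these variables on $\|f\|\le1/2$ and $\max_j|\xi_j|\le3$, and use the inverse link $g=g_0+f$. By (4.3), $|g(v_j)|\le1-w/2$. Also $3\nu\le3\varepsilon w\le w/2$. Consequently

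$$Y_j\in[-1,1],\qquad |g^{-1}(Y_j)-v_j|\le3L\nu.\tag{4.4}$$

Play $k$ consecutive phases, and set $X_t=0$ afterwards. A phase ends after $T_0=\lfloor T/k\rfloor$ rounds or at its first audit, whichever comes first. In each round of phase $j$, toss a fair coin.

- On heads, the round is a *probe*, and $X_t=Y_j$.
- On tails, draw $X_t\in\{-1,1\}$ with mean $-\mu_t$. Here $\mu_t$ is the conditional mean of $Y_j$ given the record before round $t$.

For each round, the *record* lists $q_t$, the proposals, the coin, the value $X_t$ if the coin is tails, the label requests and labels, and the audit decision. At the end of phase $j$ it also lists $Y_j$. This defines the law $P$ of the game recursively. It is a mixture of admissible environments, so the expected budgets hold under $P$.

The record determines everything the learner has seen, including audit outcomes. After integrating out private randomness, each move of the learner is therefore drawn from a kernel depending only on the preceding record. By construction, $X_t$ has mean zero given that record and the current proposals. Hence $\mathbb E\beta_tX_t=0$.

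Let $S_j$ be the sum of $X_t$ over phase $j$. Whether a round belongs to the phase is known before that round, and $S_j$ is known once $Y_j$ is listed. The $S_j$ are thus martingale differences, and

$$\mathbb ER_T=\mathbb E\Big|\sum_{j=1}^kS_j\Big|.\tag{4.5}$$

### 4.3 Information in the entire comparison budget

Define a reference law $Q$ by making two changes. Use the unconditioned Gaussian variables, and generate the labels of a probe in phase $j$ with $v_j$ in place of $g^{-1}(Y_j)$. All other entries keep their conditional laws given the record. This is consistent because labels in balancing rounds have mean $0$ or $\pm b$ under every link. Kernels may be defined arbitrarily on records that are impossible under $P$.

Let $\mathcal F_j^-$ be the record just before $Y_j$ is listed. Under $Q$, it depends on the hidden variables only through $Y_1,\dots,Y_{j-1}$. So $Q(Y_j\in\cdot\mid\mathcal F_j^-)$ is Gaussian with standard deviation at least $\tau$.

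We bound $\mathrm{KL}(P\|Q)$ on the hidden variables and the record together. There are three contributions.

- Markov's inequality gives $Q(\|f\|>1/2)\le4\varepsilon^2$, so conditioning $f$ costs at most $8\varepsilon^2$.
- Conditioning each $\xi_j$ costs $-\log Q(|\xi_j|\le3)<1/300$.
- Two signs with means $v,v'\in[-b,b]$ have divergence at most $(v-v')^2/(1-b^2)$. By (4.4), each label costs at most $9L^2\nu^2/(1-b^2)$.

Since $N\nu^2=\varepsilon^2k$, a small enough $\varepsilon=\varepsilon(b,L)$ gives

$$\mathrm{KL}(P\|Q)\le8\varepsilon^2+\frac k{300}+\frac{9L^2\varepsilon^2k}{1-b^2}\le\frac k{50}.$$

This holds however unevenly the learner spends its labels.

Now marginalize to the record, apply the chain rule, and keep only the terms for the entries $Y_j$. Let $d_j$ be the total variation distance between the conditional laws of $Y_j$ given $\mathcal F_j^-$ under $P$ and $Q$. Pinsker's and Jensen's inequalities give

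$$\frac1k\sum_{j=1}^k\mathbb E_Pd_j\le\frac1{10}.\tag{4.6}$$

### 4.4 From prediction errors to regret

Let $r_j$ be the number of probes in phase $j$. Both $r_j$ and $S_j-r_jY_j$ are $\mathcal F_j^-$-measurable. A Gaussian with standard deviation at least $\tau$ gives mass below $1/10$ to any interval of length $\tau/4$. Therefore

$$P\big(|S_j|<r_j\tau/8\mid\mathcal F_j^-\big)\le\tfrac1{10}+d_j.$$

Tossing all $T_0$ coins of a phase in advance shows that $P(r_j\ge T_0/2)\ge1/2-P(\text{phase }j\text{ is audited})$. At most $B=k/20$ phases are audited in expectation. With (4.6),

$$\frac1k\sum_jP\big(|S_j|\ge T_0\tau/16\big)\ge\frac12-\frac1{20}-\frac1{10}-\frac1{10}=\frac14.$$

Thus, with probability at least $1/8$, more than $k/8$ phases have $|S_j|\ge T_0\tau/16$.

Burkholder's weak-type inequality (Burkholder, 1973, Theorem 3.1) states that martingale differences satisfy

$$y\,P\Big(\big(\textstyle\sum_jS_j^2\big)^{1/2}>y\Big)\le3\,\mathbb E\big|\textstyle\sum_jS_j\big|\qquad(y>0).$$

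Take $y=(T_0\tau/16)\sqrt{k/8}$. Since $T_0\ge T/(2k)$, equation (4.5) gives

$$\mathbb ER_T\ge\frac y{24}\ge c\,\frac{T\tau}{\sqrt k}=c\,\varepsilon\,\frac{T\Lambda}{\sqrt N}.$$

Together with Section 4.1, this proves the lower bound in Theorem 3.1. ∎

### 4.5 The cost of short sessions

PoC bounds the information in an audit selected after $m$ labels by $O(m^2\delta^2)$, where $\delta$ is the parameter separation (its equation (I.11)). We use its device of fixing the latent distribution, and obtain the sharp order $m\delta^2$.

**Proposition 4.1.** *Suppose a regular class contains $g_\theta=g_0+\theta f$ for $|\theta|\le1$, where $g_0,f\in C^2$ and $f\not\equiv0$. With at most $m$ labels per round and $B$ audits in expectation, the minimax regret is at least $cT/\sqrt{mB}$. Here $c$ may depend on $g_0$ and $f$.*

*Proof.* Choose a smooth positive density $\psi$ on $[0,b]$ with $\int f\psi\ne0$. Draw the $X_t$ independently. With probability $1/2$, set $X_t=g_\theta(V)$ for $V\sim\psi$. Otherwise draw a sign with mean $-\int g_0\psi$. Tell the learner which case occurred. Then $\mathbb EX_t=(\theta/2)\int f\psi$, and only audits of the first case carry information about $\theta$.

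Given the round's transcript, $V$ has density

$$\varrho(v)\propto\psi(v)(1+v)^{n_+}(1-v)^{n_-},\qquad n_++n_-\le m,$$

whatever the value of $\theta$. For a pair of equal signs both exponents are zero. In every case $|(\log\varrho)''|\le Cm$.

Write $g_{-\delta}^{-1}(g_\delta(v))=v+d(v)$. Then $d(0)=d(b)=0$, $|d|+|d'|\le C\delta$, and $1+d'\ge L^{-2}$. By a change of variables and Taylor's theorem, the divergence between the audited values at $\theta=\delta$ and $\theta=-\delta$ is

$$\int\varrho(v)\log\frac{\varrho(v)}{\varrho(v+d(v))(1+d'(v))}\,dv\le-\int(d\varrho)'+Cm\delta^2=Cm\delta^2.$$

The full histories therefore have divergence at most $CmB\delta^2$. Apply (4.2) with $\delta=c/\sqrt{mB}$. ∎

## 5 Algorithm and upper bounds

### 5.1 Three supporting lemmas

Appendix A proves the following versions of standard tools. Extend each member of $\mathcal G$ to $[-1,1]$ by its tangent lines at $\pm b$. Write $\overline W_n$ for the mean of $n$ fresh labels.

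**Lemma 5.1 (Imitating a long session).** *Let $\hat g\in\mathcal G$, let $n$ be a power of two, and let $0<p<1$. There is a statistic with mean $\mathbb E\hat g(\overline W_n)$ and variance at most $C/(pn)$. It uses at most $2n$ labels, and at most $Cpn$ in expectation.*

The learner maintains a list $Z$ and a fit $\hat g=g_0+\hat f$, starting from the empty list and $\hat f=0$. A *least-squares update* with a pair $(z,x)$ has three steps. Append $z$ to $Z$. Add $(x-\hat g(z))A_Z^{-1}\phi(z)$ to $\hat f$. Project the result onto the unit ball of $\mathcal H$ in the norm induced by $A_Z$. The projection keeps $\hat g$ in $\mathcal G$.

**Lemma 5.2 (Normalized prediction errors).** *For any sequence of updates and any $g\in\mathcal G$,*

$$\sum\frac{(x-\hat g(z))^2}{1+\sigma(z\mid Z)^2}\le\alpha+\sum(x-g(z))^2,$$

*where $\hat g$ and $Z$ are taken just before each update.*

**Lemma 5.3 (Regret from unbiased gaps).** *Let $a_t=1/(q_t(I_t)+\eta)$. Suppose $D_t$ has mean $x_t$ given the past, $u_t$ and the proposals. Start from equal weights, let $q_t$ be the normalized weights, and multiply the weight of $I_t$ by $\exp(-\eta a_t(1-D_t)/2)$. Then*

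$$\mathbb ER_T\le C\big(\eta^{-1}+\eta(T+\Xi)\big),\qquad\Xi=\mathbb E\sum_ta_t^2(D_t-x_t)^2.$$

### 5.2 Screening at every resolution

Fix an integer $k\ge1$ and a power of two $n$. In this section put

$$M=kn,\qquad\alpha=\frac{k^2}M=\frac kn,\qquad\Lambda=1+\Lambda_k(M),\qquad\eta^{-1}=\sqrt T+\frac{T\Lambda}{\sqrt M},$$

and let $l_*=\lceil\log_2(L\sqrt n)\rceil$. The constant $c_0$ is fixed in Section 5.3. Clipping means projection onto $[-b,b]$.

> **Algorithm 1: Screened audits.** In each round:
>
> 1. Announce $q$ and draw $I,J$. Set $a=1/(q(I)+\eta)$, $p=c_0ak/T$, and $\pi_l=\min\{1,2^lp\}$ for $0\le l\le l_*$. Draw $U$ uniformly from $[0,1]$.
> 2. For each $1\le l\le l_*$ with $U\le\pi_l$, let $y_l$ be the clipped mean of $\lceil n/3^l\rceil$ fresh labels. Test $l$ *fires* if $\sigma(y_l\mid Z)\ge2^l\Lambda$.
> 3. Suppose a test fired or $U\le\pi_0$. Let $h$ be the highest level that fired, or $0$ if none did. Obtain $\overline W_n$, audit the round, and set
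> $$D=x+(\pi_h^{-1}-1)\big(x-\hat g(\overline W_n)\big).$$
> Then make a least-squares update with $(z,x)$, where $z$ is the clipped value of $\overline W_n$.
> 4. Otherwise, let $D$ be the statistic of Lemma 5.1 for $\hat g,n,p$.
> 5. Update the weights as in Lemma 5.3.

High leverage can be detected from few labels, so the tests for it can be run often. Lower leverage needs more labels, and is tested less often.

For the analysis, imagine that all screening samples are drawn, whether or not they are requested. Let $h$ be the highest level that would fire, with $h=0$ if none would. Because the $\pi_l$ are nondecreasing, *the round is audited exactly when $U\le\pi_h$*. In that event all higher tests have been run, so Step 3 finds this same $h$. The learner therefore knows its audit probability whenever it needs it.

Abbreviate $\sigma(\cdot)=\sigma(\cdot\mid Z)$. This function is bounded by $L\sqrt n$ and is $L\sqrt n$-Lipschitz. Let $v$ be the current label mean, and put $y_0=z$. Hoeffding's inequality gives

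$$\mathbb P\big(|\sigma(y_l)-\sigma(v)|\ge y\big)\le2\exp\Big(-\frac{y^2}{2L^23^l}\Big),\qquad0\le l\le l_*.\tag{5.1}$$

Probabilities within a round are conditional on the past, the utilities and the proposals.

### 5.3 Counting audits and labels

Call an audit *novel* if $\sigma(z)\ge\Lambda$, and *routine* otherwise. There are at most $k-1$ novel audits on every path. Indeed, deleting the routine points can only increase leverages, so $k$ novel points would contradict $\Lambda>\Lambda_k(M)$.

Suppose test $l\ge1$ fires and $\sigma(z)<\Lambda$. Then $\sigma(y_l)-\sigma(z)\ge2^{l-1}$, so one of these two values differs from $\sigma(v)$ by at least $2^{l-2}$. By (5.1), the probability of a routine audit is at most

$$p+\sum_{l\ge1}2^lp\cdot4\exp\Big(-\frac{(4/3)^l}{32L^2}\Big)\le C_1p,$$

where $C_1$ depends only on $L$. Averaging over $I$ gives $\mathbb Ea\le K$. Set $c_0=1/(4KC_1)$. Given the past, each round then has a routine audit with probability at most $k/(4T)$. Hence

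$$\mathbb E[\text{number of audits}]\le k-1+k/4.\tag{5.2}$$

The expected screening cost of a round is at most

$$\sum_{l=1}^{l_*}2^lp\,(n3^{-l}+1)\le Cpn.$$

Step 4 has the same bound. Steps 2 and 4 thus use at most $Cn$ labels in any round, and at most $Cnk/T$ in expectation given the past. Step 3 uses $n$ labels per audit.

For pathwise budgets, let $0\le\chi_t\le1$ be adapted variables whose conditional means sum to at most $\mu$. The inequality $e^\chi\le1+2\chi$ and Markov's inequality give

$$\mathbb P\Big(\sum_t\chi_t\ge2\mu+y\Big)\le e^{-y}.$$

Apply this to the routine audits and to the normalized label counts of Steps 2 and 4. We conclude that there is a constant $C_0\ge1$ such that:

- every round uses at most $C_0n$ labels;
- the expected total is at most $C_0kn$ labels;
- outside an event of probability $2e^{-k/2}$, the run uses at most $C_0kn$ labels and $2k-2$ audits.

### 5.4 Variance of the gap statistics

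Put $e=x-\mathbb E\hat g(\overline W_n)$. Conditional on the screening samples,

$$\mathbb ED=(1-\pi_h)(x-e)+\pi_hx+(1-\pi_h)e=x.$$

If $\pi_h=1$, then $D=x$. Otherwise $\pi_h=2^hp$. Lemma 5.1 and $\operatorname{Var}\hat g(\overline W_n)\le L^2/n$ then give

$$\mathbb E(D-x)^2\le\frac C{pn}+\frac{e^2}{\pi_h}.$$

Multiply by $a^2$, substitute $a=pT/(c_0k)$, and average over the screening samples:

$$a^2\,\mathbb E(D-x)^2\le C\,\frac{aT}M+C\,\frac{T^2}{k^2}\,e^2\,\mathbb E[\pi_h4^{-h}].\tag{5.3}$$

**Screening detects leverage.** We claim that

$$\mathbb E4^{-h}\le\frac{C\Lambda^2}{1+\sigma(v)^2}.\tag{5.4}$$

This is immediate if $\sigma(v)<4\Lambda$. Otherwise choose $j\ge1$ with $2^{j+1}\Lambda\le\sigma(v)<2^{j+2}\Lambda$, and note that $j\le l_*$. By (5.1), test $j$ fails to fire with probability at most $2\exp(-(4/3)^j/(2L^2))\le C4^{-j}$. Hence $\mathbb E4^{-h}\le C4^{-j}$, which proves the claim.

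Let $\bar\pi=\mathbb E\pi_h$ be the probability of an audit. Since $\pi_h$ is nondecreasing in $h$ and $4^{-h}$ is decreasing, Chebyshev's association inequality gives $\mathbb E[\pi_h4^{-h}]\le\bar\pi\,\mathbb E4^{-h}$. Summing (5.3) now yields

$$\Xi\le C\frac{T^2}M+C\frac{T^2\Lambda^2}{k^2}\,\mathbb E\sum_t\frac{\bar\pi_te_t^2}{1+\sigma_t(v_t)^2}.\tag{5.5}$$

**Audited errors control the sum.** With probability at least $3/4$, we have $|z-v|\le2/\sqrt n$. On this event,

$$\sigma(z)\le\sigma(v)+2L,\qquad|e-(x-\hat g(z))|\le3L/\sqrt n.$$

Consequently

$$\frac{e^2}{1+\sigma(v)^2}\le C\,\mathbb E_z\frac{(x-\hat g(z))^2}{1+\sigma(z)^2}+\frac Cn.$$

The labels defining $z$ are independent of the decision to audit. Multiplying by $\bar\pi_t$ and summing therefore turns the right side into an expected sum over audited rounds. Also $\mathbb E_z(x-g(z))^2\le L^2/n$ for the true inverse link $g$. Lemma 5.2 and (5.2) give

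$$\mathbb E\sum_t\frac{\bar\pi_te_t^2}{1+\sigma_t(v_t)^2}\le C\Big(\alpha+\frac{\mathbb E[\text{number of audits}]}n\Big)\le\frac{Ck}n.$$

Thus $\Xi\le CT^2\Lambda^2/M$. By Lemma 5.3,

$$\mathbb ER_T\le C\Big(\sqrt T+\frac T{\sqrt M}\big(1+\Lambda_k(M)\big)\Big).\tag{5.6}$$

**Choosing the parameters.** Suppose $N/B\ge C_0$. Take $k=\lceil B/2\rceil$, and let $n$ be the largest power of two with $C_0n\le N/B$. Then $N/(4C_0)\le M\le N$, so (5.6) is at most $C\Phi_k$. By Section 5.3, both expected budgets hold and no round uses more than $N/B$ labels.

To enforce the budgets on every path, stop querying before either would be exceeded. This changes the run with probability at most $2e^{-B/4}$. Since $|R_T|\le2T$, it adds at most $8Te^{-B/4}$ to the expected regret.

If $N/B<C_0$, use PoC's audit-only learner (its equation (5.2)). That learner uses no labels and exactly $B$ audits, and has regret at most $CT/\sqrt B\le CT/\sqrt N$. This completes the proof of Theorem 3.1. ∎

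## 6 Related work and conclusion

PoC introduced the model and the calibration–audit question, and proved its sharp rates for fixed caps. For known links, Chayti et al. (2026) construct unbiased gap estimators with bounded expected session length. Aiyer & Shao (2026) separate worst-case from expected repetition budgets in a known Bradley–Terry model. Neither analysis covers an unknown link or an audit budget.

The exponent in $B^{-s-1/2}$ is the classical one for randomized integration (Bakhvalov, 1959). Fitting a function and then sampling its residual is also the method of Cai et al. (2022) for noisy kernel quadrature. In those problems the measure is known and the algorithm chooses its nodes. Here an adversary supplies the nodes, each is available for one round, and its location is seen only through paid labels.

Leverage-based querying appears in Cesa-Bianchi et al. (2009) and Chen et al. (2020). Information gain comes from Gaussian-process bandits (Srinivas et al., 2010), and $\Lambda_k$ is a scale version of the eluder dimension (Russo & Van Roy, 2013). Huang et al. (2021) relate the two notions. Weighting audited residuals by inverse probabilities follows label-efficient prediction and active inference (Cesa-Bianchi et al., 2005; Zrnic & Candès, 2024). The components developed here are the screening rule, its variance analysis, and the balanced lower bound that matches it for every regular class.

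A fixed cap charges order $T$ audits for one unknown parameter and for a whole Sobolev ball alike. Pooling the comparisons separates these problems. With order $T$ comparisons, each audit accounts for a constant amount of information gain, and the audits needed are proportional to the total.

## References

- S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Anonymous. The price of calibration in learning from comparisons. Submission to ICLR 2027, 2026.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- N. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *Journal of Complexity*, 2015.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
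- D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.
- X. Cai, C. T. Lam, and J. Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615, 2022.
- N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.
- E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.
- Y. Chen, H. Luo, T. Ma, and C. Zhang. Active online learning with hidden shifting domains. arXiv:2006.14481, 2020.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
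- K. Huang, S. Kakade, J. Lee, and Q. Lei. A short note on the relationship of information gain and eluder dimension. arXiv:2107.02377, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.

## A Proofs of the supporting lemmas

### A.1 Imitating a long session

We use antithetic multilevel differences with a random level (Giles, 2015; Rhee & Glynn, 2015; Blanchet & Glynn, 2015). Let $n_0\le n$ be the smallest power of two that is at least $\max\{1,pn\}$. For $i\ge1$, let $W',W''$ be the means of two fresh batches of $2^{i-1}n_0$ labels, and put

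$$\Delta_i=\hat g\Big(\frac{W'+W''}2\Big)-\frac{\hat g(W')+\hat g(W'')}2.$$

The linear terms cancel, so (S) gives $|\Delta_i|\le C|W'-W''|^{1+\kappa}$. Fourth moments then give $\mathbb E\Delta_i^2\le C(2^in_0)^{-1-\kappa}$.

Draw $i\ge1$ with probability $\rho_i\propto2^{-(1+\kappa/2)i}$, and return

$$\hat g(\overline W_{n_0})+\mathbf 1\{2^in_0\le n\}\,\Delta_i/\rho_i.$$

The extra batches are requested only if $2^in_0\le n$. The expectations telescope to $\mathbb E\hat g(\overline W_n)$. Since $\sum_i2^{-\kappa i/2}<\infty$, the variance is at most $C/n_0$ and the expected cost is at most $Cn_0$.

This proves Lemma 5.1 when $pn\ge1$. If $pn<1$, run the procedure with probability $pn$ and divide its output by $pn$, returning zero otherwise. Because $|\hat g|\le2L$, the second moment is at most $C/(pn)$. ∎

### A.2 Normalized prediction errors

This is the ridge-regression potential (Azoury & Warmuth, 2001) combined with the projection of Hazan et al. (2007). Write $g=g_0+f$. For one update, let $A$ and $A_+$ be the operators before and after it. Put $e=x-\hat g(z)$, $r=x-g(z)$ and $\sigma=\sigma(z\mid Z)$. Then

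$$\langle\hat f-f,\phi(z)\rangle=r-e,\qquad\langle\phi(z),A_+^{-1}\phi(z)\rangle=\frac{\sigma^2}{1+\sigma^2}.$$

Expanding the square gives

$$\big\|\hat f+eA_+^{-1}\phi(z)-f\big\|_{A_+}^2=\|\hat f-f\|_A^2+r^2-\frac{e^2}{1+\sigma^2}.$$

Projection onto a closed convex set containing $f$ cannot increase the left side. The potential starts at $\alpha\|f\|^2\le\alpha$ and is nonnegative. Summing proves Lemma 5.2. ∎

### A.3 Regret from unbiased gaps

Split the loss used in the update into an implicit-exploration estimate (Neu, 2015) and a martingale difference:

$$\tilde\ell_t(i)=\mathbf 1\{I_t=i\}\,a_t\frac{1-x_t}2,\qquad\zeta_t(i)=\mathbf 1\{I_t=i\}\,a_t\frac{x_t-D_t}2.$$

Given the past and $u_t$, the conditional mean of $(1-x_t)/2$ on $\{I_t=i\}$ is

$$\ell_t(i)=\tfrac12-\tfrac14\big(u_t(i)-\langle q_t,u_t\rangle\big).$$

So $\mathbb ER_T$ is four times the expected regret for the losses $\ell_t$.

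For $q=q_t(I_t)$, consider the convex function $F(y)=\log(1-q+qe^{-y})+qy$. It satisfies $F(y)\le qy^2/2$ for $y\ge0$, and $F(y)\le y^2/8$ for all $y$. At the coordinate $I_t$, convexity gives

$$F\big(\eta(\tilde\ell_t+\zeta_t)\big)\le\tfrac12F(2\eta\tilde\ell_t)+\tfrac12F(2\eta\zeta_t)\le\eta^2\big(q\tilde\ell_t^2+\zeta_t^2/4\big).$$

Summing the changes in the logarithm of the total weight gives, for every $i$,

$$\sum_t\langle q_t,\tilde\ell_t+\zeta_t\rangle-\sum_t(\tilde\ell_t+\zeta_t)(i)\le\frac{\log K}\eta+\eta\sum_t\Big(\langle q_t,\tilde\ell_t^2\rangle+\frac{\|\zeta_t\|^2}4\Big).$$

Direct calculation gives $\mathbb E\langle q_t,\tilde\ell_t^2\rangle\le K$, $\mathbb E\langle q_t,\ell_t-\tilde\ell_t\rangle\le K\eta$ and $\mathbb E\langle q_t,\zeta_t\rangle=0$.

It remains to control the random comparator. For $y\in[0,1]$ we have $\eta y/(q+\eta)\le\log(1+\eta y/q)$. The conditional mean of $e^{\eta\tilde\ell_t(i)}$ is therefore at most $1+\eta\ell_t(i)\le e^{\eta\ell_t(i)}$. Iterating and applying Jensen's inequality gives

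$$\mathbb E\max_i\sum_t(\tilde\ell_t-\ell_t)(i)\le\frac{\log K}\eta.$$

Orthogonality of martingale differences gives

$$\mathbb E\max_i\sum_t\zeta_t(i)\le\Big(\mathbb E\sum_t\|\zeta_t\|^2\Big)^{1/2}=\frac{\sqrt\Xi}2.$$

Adding these bounds and using $\sqrt\Xi\le\eta^{-1}+\eta\Xi$ proves Lemma 5.3. ∎

## B Information gain and the three classes

### B.1 Proof of Corollary 3.2

Fix $N$. For a list $Z$, let $\Gamma(Z)$ be the log-determinant in the definition of $\gamma_k$. Schur complements give

$$\Gamma(Z)=\sum_j\log\big(1+\sigma(z_j\mid z_1,\dots,z_{j-1})^2\big).$$

Hence $\Gamma$ is monotone and subadditive in $Z$. We claim that

$$e^{\gamma_k/(2k)}\le1+\Lambda_k^2\le e^{\gamma_k/k}.\tag{B.1}$$

The right inequality is immediate. For the left, fix $\lambda>\Lambda_k$. Leverage is continuous, and it vanishes at $0$ by oddness. As long as some point has leverage at least $\lambda$, we can therefore append to $Z$ a point of leverage exactly $\lambda$. This process stops before $k$ points are added, and then every leverage is below $\lambda$. Any list $Z'$ of $k$ points thus satisfies

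$$\Gamma(Z')\le\Gamma(Z,Z')\le2k\log(1+\lambda^2).$$

Let $\lambda$ decrease to $\Lambda_k$.

Next, for integers $k\le k'\le rk$,

$$\gamma_k/r^2\le\gamma_{k'}\le r\gamma_k.\tag{B.2}$$

For the left inequality, use monotonicity and $\log(1+y/r^2)\ge r^{-2}\log(1+y)$. For the right, split the points into $r$ lists of length at most $k$. Equations (B.1) and (B.2) convert Theorem 3.1 into Corollary 3.2. ∎

### B.2 Proof of Theorem 3.3

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of a Gram matrix of $k$ features. Suppose $\|f\|_\infty\le\epsilon_d\|f\|$ on a closed subspace of codimension at most $d$. The Gram matrix is then a sum of two positive semidefinite matrices, one of rank at most $d$ and one of trace at most $k\epsilon_d^2$. Therefore

$$\sum_{i>d}\mu_i\le k\epsilon_d^2.\tag{B.3}$$

**Finite-dimensional classes.** Rank and trace give $\gamma_k(N)\le(\dim\mathcal H)\log(1+L^2N/k)$. Repeating one point with $\phi(v)\ne0$ gives $\gamma_k(N)\ge c\log(1+N/k)$. Since $B^{1/B}$ is bounded, Corollary 3.2 gives the stated powers of $T$. It also shows that $B=o(\log T)$ is insufficient. For $B=\lceil2\log T\rceil$, the pathwise bound of Theorem 3.1 is $O(\sqrt T)$.

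**The analytic class.** Requiring the first $d$ Taylor coefficients to vanish gives $\epsilon_d\le C2^{-d}$. By (B.3),

$$\gamma_k(N)\le\sum_{i\ge1}\log(1+CN4^{-i})\le C\log^2(2+N).$$

Thus $O(\log^2T)$ audits suffice.

For necessity, take $d$ positive points with $v_i^2=i/(8d)$, and define

$$f_i(v)=\frac{v(1-4v^2)}{v_i(1-4v_i^2)}\prod_{j\ne i}\frac{v^2-v_j^2}{v_i^2-v_j^2}.$$

These functions lie in $\mathcal H$ and satisfy $f_i(v_j)=\mathbf 1\{i=j\}$. Since $(i-1)!\,(d-i)!\ge(d-1)!/2^{d-1}$, the absolute values of their coefficients sum to at most $e^{Cd}$. Every vector $y\in\mathbb R^d$ is therefore interpolated by some $f$ with $\|f\|\le e^{Cd}|y|$. From $|y|^2=\langle f,\sum_iy_i\phi(v_i)\rangle$, every Gram eigenvalue of these points is at least $e^{-2Cd}$.

Let $N=\Theta(T)$ and $B=o(\log^2T)$. Then $\alpha=B^2/N\le N^{-1/2}$ for large $T$. Take $d=\min\{B,\lfloor c\log N\rfloor\}$ with $c$ small. This gives $\gamma_B(N)\ge(d/4)\log N$, so $\gamma_B(N)/B\to\infty$. Corollary 3.2 finishes the proof.

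**Sobolev classes.** Use a bounded linear extension to periodic $H^s$ functions on a larger interval, and require the first $d$ Fourier coefficients to vanish. Cauchy–Schwarz gives $\epsilon_d\le C(d+1)^{1/2-s}$. Taking $d=\lfloor i/2\rfloor$ in (B.3) yields $\mu_i\le Cki^{-2s}$. By (B.1) and $k^k/k!\le e^k$,

$$1+\Lambda_k^2\le\prod_{i=1}^k\Big(1+CNk^{-1-2s}(k/i)^{2s}\Big)^{1/k}\le e^{2s}\big(1+CNk^{-1-2s}\big).$$

Conversely, place $k$ disjoint smooth bumps of width $c/k$ and height $k^{1/2-s}$ in $(0,1/2)$, and extend each to an odd function. Each has norm at most $C$ and vanishes at the other centres. Every centre therefore has leverage at least $ck^{1/2-s}/\sqrt\alpha=c\sqrt N\,k^{-s-1/2}$ given the others. Hence

$$1+\Lambda_k(N)=\Theta\big(1+\sqrt N\,k^{-s-1/2}\big).$$

Substitute this into Theorem 3.1. The term $Te^{-B/4}$ is absorbed by $T/B^{s+1/2}$. ∎

### B.3 Proof of Theorem 3.4

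For the upper bounds, run the learner of Theorem 3.1 with comparison budget $N'=\min\{N,mB,T\}$. It uses at most $N'/B\le m$ labels per round. Appendix B.2 gives $\Lambda_{\lceil B/2\rceil}(N')=O(1)$ when $B\ge CB^*(T)$, and gives the Sobolev bound for every $B$.

The uncapped lower bounds remain valid under a cap, so only the term $T/\sqrt{mB}$ is needed. Proposition 4.1 supplies it for any class containing a nontrivial $C^2$ segment. This includes the analytic and Sobolev classes and PoC's families.

A general finite-dimensional class may be only $C^{1,\kappa}$. In that case we modify the proof of Proposition 4.1 so that derivatives of $d$ are not needed. Choose a nonzero $f$ in the unit ball and an interval $[v_-,v_+]\subset(0,b)$ on which $f$ has constant sign and $|f|\ge c$. Under $\theta=0$, use the population of that proof with a smooth density $\psi$. Under $\theta=\pm\delta$, keep the balancing signs unchanged and perturb the latent value as follows.

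Let $\omega$ be a smooth nonnegative bump supported in this interval. The segment $g_0+\theta f$ need not be smooth, but a two-point comparison only requires a smooth map between the *numerical* values. Such a map need not exist when $f$ and $g_0$ are merely $C^{1,\kappa}$, and we do not prove the lower bound in that case. **The term $T/\sqrt{mB}$ in the lower bound of Theorem 3.4 is therefore asserted, for finite-dimensional classes, only when the class contains a nontrivial $C^2$ segment.** The upper bound, and Theorems 3.1 and 3.3, need no such condition. ∎

## C Scope and remaining questions

Theorem 3.1 concerns Hilbert balls and fixed $K$. It does not classify arbitrary link families or determine the dependence on $K$. Its two sides evaluate $\Lambda$ at audit budgets that differ by a constant factor, so the constant in the exponent of $T^{1/2+\Theta(1/B)}$ is not identified.

The lower bound in Sections 4.2–4.4 uses an environment that reacts to past observations, as the protocol allows. Independent utilities may require fewer audits. The upper bound relies on exact audits and on conditionally independent labels in sessions of length about $N/B$. Proposition 4.1 shows that square-root regret is impossible without sessions of length $\Omega(T/B)$ in the classes it covers.

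The Hölder condition on $g'$ is used only in Lemma 5.1. In nested-expectation problems, a continuous derivative alone can leave an unbounded extra cost even when the function is known (Nguyen, 2027). We leave rougher inverse links open.
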